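# The Lifetime of the Neural Tangent Kernel Regime under Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks follow their linearization because the correlations between their first and higher derivatives are weak. We determine how long this lasts under stochastic gradient descent with a constant learning rate and noisy labels, where the updates never die out. For smooth networks of width $n$ and any fixed depth, trained on finitely many inputs, the lifetime is $n^{1+o(1)}$ steps. Linearization persists for $n^{1-\kappa}$ steps, for every $\kappa>0$. During this time one derivative correlation accumulates into an explicit drift, which produces a deviation of order $s/n$ after $s$ steps. Conversely, every architecture with a linear readout and a nondegenerate limiting kernel ceases to be linear within an explicit multiple of $n$ steps. For two-layer networks we solve the transition. On the time scale $s=\tau n$ the kernel converges to a deterministic nonlinear flow, which exists for all $\tau$ and does not depend on the target. Consequently, at every large width, a network can outperform its linearization by an arbitrarily large factor.

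## 1 Introduction

In a system with many degrees of freedom, an interaction can be negligible over any fixed time and still determine the long-time behavior. The limits of large size and long time then fail to commute. One would like to know the time scale that separates them, and the equation that holds on that scale.

For neural networks, the large-size limit is described by the neural tangent kernel (NTK). As the width $n$ grows, training approaches that of a model which is linear in its parameters (Jacot et al., 2018; Lee et al., 2019). This has been traced to the scale of the output (Chizat et al., 2019), to the smallness of the Hessian (Liu et al., 2020), and to the scaling of correlation functions (Dyer and Gur-Ari, 2020; Huang and Yau, 2020).

Shem-Ur et al. (2024) attribute linearization to weak correlations between derivatives, and raise two further questions. The first is how the deviation from linearity grows with the number of steps of stochastic gradient descent (SGD). They give a bound that is uniform in time, assuming that the residuals decay exponentially. The second is whether the remaining correlations are an inherent bias of the system, which might help explain why finite networks often outperform their NTK.

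When the labels are noisy, the residuals do not decay. Every step moves the parameters by order one, while the Hessian has norm of order $n^{-1/2}$. Adding up the steps therefore controls the kernel for only about $\sqrt n$ of them. We show that the true time scale is $n$, and we answer both questions in this setting.

### 1.1 Our Contributions

1. We prove that smooth networks of any fixed depth remain linear for $n^{1-\kappa}$ steps of noisy SGD, with a learning rate and a noise level independent of the width (Theorem 3.1).
2. We compute the leading motion of the parameters and of the kernel in this range, and obtain the exact order of the deviation from linearity (Theorem 3.2).
3. We prove that linearity fails within an explicit multiple of $n$ steps, for general architectures and input distributions (Theorem 3.3).
4. For two-layer networks we derive the infinite-width limit on the time scale $n$, globally in time (Theorem 4.1). We use it to show that the network can beat its linearization by any factor (Corollary 4.2).

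## 2 Asymptotic Behavior and Stationary Fluctuations

All limits are taken as $n\to\infty$, with the depth, the data distribution and the learning rate fixed. We write w.h.p. for "with probability tending to one", and use $o_P$ and $O_P$ as usual. The constants $c,C$ do not depend on $n$.

**Definition 2.1 (Asymptotic Upper Bound).** For families $u_\alpha$ and $v_\alpha>0$, we write $u\prec v$, or $u=O_\prec(v)$, if for every $\zeta>0$ the inequalities $|u_\alpha|\le n^\zeta v_\alpha$ hold w.h.p. for all $\alpha$ simultaneously.

### 2.1 Stationary Fluctuations of a Fixed Kernel

Let $X$ be a finite set with probabilities $p_x>0$. Put $P=\operatorname{diag}(p_x)$ and fix $\eta,\sigma>0$. We call a symmetric matrix $K$ *stable* if it is positive definite and $\eta K_{xx}<2$ for all $x$. The stable matrices form an open convex set.

**Lemma 2.1 (Stationary Fluctuations).** For stable $K$, the equation
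$$KP\Lambda+\Lambda PK=\eta KDK,\qquad D=\operatorname{diag}\big(p_x(\sigma^2+\Lambda_{xx})\big),\tag{1}$$
has a unique symmetric solution $\Lambda(K)$, and $\Lambda(K)\succeq0$. Define
$$\Gamma(K)=\eta P\Lambda K^{-1},\qquad \mathcal E(K)=\operatorname{tr}(P\Lambda).$$
These are rational functions of $(K,\eta)$, and
$$\Gamma+\Gamma^T=\eta^2D,\qquad \sum_xp_x(2-\eta K_{xx})\Lambda_{xx}=\eta\sigma^2\operatorname{tr}(PK).\tag{2}$$
If $\max_xK_{xx}\le\bar K<2/\eta$, then, with $C$ depending only on $P$,
$$\big|\Gamma-\tfrac12\eta^2\sigma^2P\big|\le \frac{C\eta^3\sigma^2\bar K}{2-\eta\bar K}.\tag{3}$$

**Explanation.** The matrix $\Lambda(K)$ is the stationary covariance of the prediction error of SGD with kernel $K$, and $\mathcal E(K)$ is its stationary excess risk. The bound (3) does not involve the smallest eigenvalue of $K$. The proof is in Appendix A.

## 3 Weak Correlations and the Lifetime of Linearization

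### 3.1 Notations for Supervised Learning

#### 3.1.1 General Notations

The samples $(x_s,y_s)$ are i.i.d. and independent of the initialization, with $x_s\sim\mathcal P$ and $y_s=\hat y(x_s)+\xi_s$. The target $\hat y$ lies in $L^2(\mathcal P)$. The noise $\xi_s$ is independent of $x_s$, has mean zero and variance $\sigma^2>0$, and satisfies $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$.

A hypothesis function $F(\theta;x)$ is trained on the square loss:
$$\theta_{s+1}=\theta_s-\eta r_s\nabla F(\theta_s;x_s),\qquad r_s=F_s(x_s)-y_s,\qquad F_s=F(\theta_s;\cdot).\tag{4}$$

The fully connected network with $L\ge1$ hidden layers of width $n$ is
$$h^1=W^1x,\qquad h^{l}=n^{-1/2}W^l\phi(h^{l-1}),\qquad F=n^{-1/2}a\cdot\phi(h^L),\tag{5}$$
where $x\in\mathbb R^d$ and all parameters are initially independent standard Gaussians.

#### 3.1.2 Neural Tangent Kernel Notations

The kernel is $\Theta_s(x,y)=\nabla F(\theta_s;x)\cdot\nabla F(\theta_s;y)$. It splits as $\Theta^{\rm out}_s+\Theta_s^{\rm hid}$, the contributions of $a$ and of the other parameters. The linearized model starts from $F_0$ and receives the same samples:
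$$F^{\rm lin}_{s+1}=F^{\rm lin}_s-\eta\,\Theta_0(\cdot,x_s)\big(F_s^{\rm lin}(x_s)-y_s\big).$$
We measure the deviation over $S$ steps by
$$\operatorname{Dev}(S)^2=\frac1S\sum_{s<S}\|F_s-F^{\rm lin}_s\|^2_{L^2(\mathcal P)}.$$

**Assumption 3.1.** The model is (5), where $\phi$ is smooth and $\phi$ and each of its derivatives are polynomially bounded. The support $X$ of $\mathcal P$ is finite. The matrix $\Theta_\infty=\lim\Theta_0$ is stable, and $\mu=\lim\mathbb E_x\Theta_0^{\rm hid}(x,x)$ is positive.

Both limits exist and are deterministic (Appendix B.1).

### 3.2 The Derivative Correlations

Two of the correlations of Shem-Ur et al. (2024) enter the analysis. Up to normalization, they are their $\mathfrak C^{1,1}$ and $\mathfrak C^{0,2}$:
$$\nabla^2F(x)\nabla F(y)\qquad\text{and}\qquad Q_{xyz}=\sqrt n\,\nabla^2F(x)[\nabla F(y),\nabla F(z)].$$
The second is odd under $a\mapsto-a$ and will be negligible. The first drives the long-time dynamics.

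**Definition 3.1 (Bias Vector).** Under Assumption 3.1, let
$$\mathfrak b=\sum_{x,y\in X}\Gamma_{xy}(\Theta_\infty)\,\nabla^2F(\theta_0;x)\nabla F(\theta_0;y).$$

### 3.3 Persistence and Breakdown of Linearity

#### 3.3.1 Our Main Theorems

**Theorem 3.1 (Persistence).** Under Assumption 3.1, fix $\kappa>0$. Uniformly in $s\le n^{1-\kappa}$ and $x\in X$,
$$|F_s(x)-F_s^{\rm lin}(x)|+\|\nabla F(\theta_s;x)-\nabla F(\theta_0;x)\|+\frac{\|\theta_s-\theta_0\|}{\sqrt n}\prec\frac1{\sqrt n}+\frac sn.$$

**Theorem 3.2 (Accumulation of Weak Correlations).** Under Assumption 3.1, fix $\kappa>0$ and let $n^{1/2+\kappa}\le S\le n^{1-\kappa}$. Then $\sqrt n\|\mathfrak b\|$ converges in probability to a positive constant, and $n\nabla\Theta(\theta_0)[\mathfrak b]$ converges to a deterministic matrix $M$. Uniformly in $s\le S$,
$$\theta_s=\theta_0-s\,\mathfrak b+o_P\Big(\frac S{\sqrt n}\Big),\qquad \Theta_s=\Theta_0-\frac snM+o_P\Big(\frac Sn\Big).$$
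Moreover, $\operatorname{Dev}(S)=O_P(S/n)$. For all but finitely many admissible $\eta$ we have $M\ne0$, and in that case $\operatorname{Dev}(S)\ge cS/n$ w.h.p.

**Explanation.** Each step is a combination of gradients, and its coefficients determine the change of the outputs. The outputs stay bounded, so these coefficients nearly telescope. Summation by parts removes the motion at speed one and leaves a motion at speed $n^{-1/2}$.

Depth creates a second difficulty. The parameters travel a distance of almost $\sqrt n$. At that distance a backpropagated vector could concentrate on a few neurons, and the Hessian would no longer be small. We exclude this by iterating the summation by parts. The trajectory stays within distance $o(1)$ of an affine space of bounded dimension that is determined by the initialization. Near the relevant part of that space, every vector computed by the network has entries $O_\prec(1)$. The proofs are in Appendix B.

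The converse holds much more generally.

**Assumption 3.2.** The model is $F=a\cdot\psi(W;x)$, with any architecture for $\psi$. The support $X$ of $\mathcal P$ is compact, and $F_0$ is tight in $L^2(\mathcal P)$. In probability, $\|a_0\|^2/n\to1$, $\mathbb E_x\Theta^{\rm hid}_0(x,x)\to\mu>0$, and $\Theta_0\to\Theta_\infty$ uniformly on $X\times X$. The deterministic kernel $\Theta_\infty$ is continuous, its integral operator on $L^2(\mathcal P)$ is injective, and $\eta\max_x\Theta_\infty(x,x)<2$.

Assumption 3.1 implies Assumption 3.2. The latter also allows ReLU activations and continuous input distributions.

**Theorem 3.3 (Breakdown).** Under Assumption 3.2, let $S=\lfloor\tau n\rfloor$ with
$$\tau>\frac1{\eta^2\sigma^2\mu}.$$
Let $E_\delta$ be the event that $\operatorname{Dev}(S)\le\delta$ and that $\Theta^{\rm out}_s(x_s,x_s)\le\Theta_0^{\rm out}(x_s,x_s)+\delta$ for all $s<S$. Then
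$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P(E_\delta)=0.$$

Since $\Theta^{\rm out}(x,x)=\|\nabla_aF(x)\|^2$, either the predictions or the gradients depart from the linear model by order one. Together with Theorem 3.1, this shows that the lifetime of linearization is $n^{1+o(1)}$ at every depth.

**Explanation.** The readout obeys the exact identity
$$\|a_{s+1}\|^2-\|a_s\|^2=-2\eta r_sF_s(x_s)+\eta^2r_s^2\,\Theta_s^{\rm out}(x_s,x_s).\tag{6}$$
In a linear model, the time average of $2\eta rF$ equals that of $\eta^2r^2\Theta(x,x)$, with the *full* kernel. So as long as the network behaves linearly, $\|a\|^2$ loses on average at least $\eta^2\sigma^2\mu$ per step. It starts near $n$ and cannot become negative. The proof is in Appendix C.

#### 3.3.2 Relation to Related Results

Bounds that are uniform in time, such as those of Lee et al. (2019) and Shem-Ur et al. (2024), rely on summable residuals. Theorem 3.2 shows that their conclusion fails for noisy labels. For gradient flow without that hypothesis, the a priori estimates of Huang and Yau (2020) reach times just below $\sqrt n$. Boix-Adserà and Littwin (2023) show that the corresponding scale is sharp for general lazy models. These two results need no spectral gap, whereas Theorem 3.1 uses one. Our observables are modeled on the hierarchy of Huang and Yau.

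It is known that label noise drives SGD toward smaller gradients. This was found by Blanc et al. (2020), and developed by Damian et al. (2021), Li et al. (2022) and Shalova et al. (2024), the last two using Katzenberger (1991). These results fix the model and require the learning rate or the noise to be sufficiently small for that model. Damian et al. note that the gradient of their regularizer is $O(n^{-1/2})$ in the NTK regime. Li et al. show that label noise escapes the kernel regime in an overparametrized linear model. We fix the learning rate and the noise and let the model grow, which requires estimates that are uniform in the width.

The closest study is that of Zhang et al. (2026). They show that label noise shrinks the weights of a two-layer *linear* network and takes it out of the lazy regime. Our theorems treat nonlinear networks of any depth and bound the exit time from both sides. Sclocchi and Wyart (2024) observe a noise-induced change of the kernel in experiments. The catapult mechanism (Lewkowycz et al., 2020; Gess and Heydecker, 2026) is a different exit, caused by unstable steps, which we exclude.

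Norm identities like (6) are familiar from Du et al. (2018) and Kunin et al. (2021). The balance we combine with it is a fluctuation–dissipation relation in the sense of Yaida (2019).

#### 3.3.3 Weak Correlations as a Bias

Shem-Ur et al. (2024) suggest that derivative correlations express a bias toward reducing $\|\nabla F\|$. Theorem 3.2 gives this a precise form. The vector $\mathfrak b$ does not depend on the target $\hat y$. By (3), its leading term for small $\eta$ is $\frac14\eta^2\sigma^2\nabla\mathbb E_x\|\nabla F(x)\|^2$. At finite $\eta$, the matrix $\Gamma$ can also have an antisymmetric part, which adds Lie brackets of the gradient fields.

## 4 The Dynamics Beyond Linearity

### 4.1 Application: A Limit on the Time Scale of the Width

Consider
$$F=n^{-1/2}\sum_{i=1}^ng_x(\omega^i),\qquad \omega=(a,w),\qquad g_x(\omega)=a\,\psi_x(w),$$
with finite $X$ and independent standard Gaussian $\omega^i_0$ of fixed dimension. The choice $\psi_x(w)=\phi(w\cdot x)$ gives the two-layer network.

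**Theorem 4.1 (Nonlinear Infinite-Width Limit).** Suppose that the functions $\psi_x$ are linearly independent, smooth and bounded, with bounded derivatives. Suppose also that $\eta(\|\psi_x\|_\infty^2+\|\nabla\psi_x\|_\infty^2)<2$ for all $x$. Then the system
$$\frac{d\omega}{d\tau}=-\sum_{x,y}\Gamma_{xy}(K(\tau))\,\nabla^2g_x(\omega)\nabla g_y(\omega),\qquad K_{xy}(\tau)=\mathbb E\big[\nabla g_x\cdot\nabla g_y\big](\omega(\tau)),\tag{7}$$
with standard Gaussian $\omega(0)$, has a unique solution for all $\tau\ge0$, and $K(\tau)$ remains stable. For every $\bar\tau>0$, the following hold in probability:

1. $\sup_{s\le\bar\tau n}|\Theta_s-K(s/n)|\to0$.
2. $\frac1n\sum_{s<\bar\tau n}\|F_s-\hat y\|^2_{L^2(\mathcal P)}\to\int_0^{\bar\tau}\mathcal E(K(\tau))\,d\tau$. For $F^{\rm lin}$ the limit is $\bar\tau\mathcal E(K(0))$.
3. $\operatorname{Dev}(S)\to0$ whenever $S=o(n)$. If $K$ is not constant on $[0,\bar\tau]$, then $\operatorname{Dev}(\lfloor\bar\tau n\rfloor)\ge c$ w.h.p.

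If some $\psi_x$ is nonconstant, then $K'(0)\neq0$ for all but finitely many admissible $\eta$.

For these networks the lifetime is therefore exactly of order $n$. The neurons move by order one in the ordinary NTK parametrization, and the target does not appear in (7).

### 4.2 Example: Outperforming the Linearization

**Corollary 4.2.** Let $\psi_x(w)=\tanh(w\cdot x)$, with pairwise non-parallel unit inputs. For every $\delta>0$ there are $t,\eta_0>0$ with the following property. For every $\eta<\eta_0$ and every target, with $S=\lfloor tn/(\eta^2\sigma^2)\rfloor$,
$$\sum_{s<S}\|F_s-\hat y\|^2_{L^2(\mathcal P)}\le\delta\sum_{s<S}\|F^{\rm lin}_s-\hat y\|^2_{L^2(\mathcal P)}\qquad\text{w.h.p.}$$

**Explanation.** The linear model stays at the noise floor set by its initial kernel. The network shrinks its kernel, which lowers that floor. The proofs for this section are in Appendix D.

## 5 Discussion and Outlook

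Under noisy SGD, the ratio of the number of steps to the width governs linearization. Increasing the width postpones the effect of weak correlations, but no width removes it.

Three questions remain. Does a limit like (7) exist for deep networks? Does persistence extend to continuous input distributions? At what later time does the target begin to shape the kernel? Appendix E lists the limitations of the present results.

## A The Fluctuations of the Outputs

### A.1 Proof of Lemma 2.1

Let $T_x=I-\eta Ke_xe_x^T$, where $e_x$ is a basis vector. Then
$$T_x^TK^{-1}T_x=K^{-1}-\eta(2-\eta K_{xx})e_xe_x^T.\tag{8}$$
The map $\mathcal T(\Lambda)=\sum_xp_xT_x\Lambda T_x^T$ preserves positive semidefinite matrices. By (8), it contracts $\operatorname{tr}(K^{-1}\Lambda)$ on them by a factor less than one. Hence $\mathcal L_K=I-\mathcal T$ is invertible on symmetric matrices, and its inverse $\sum_j\mathcal T^j$ preserves positivity. Equation (1) reads $\mathcal L_K\Lambda=\eta^2\sigma^2KPK$. This gives existence, uniqueness, positivity and rationality.

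Multiplying (1) by $K^{-1}$ on both sides gives the first identity in (2). Multiplying on one side and taking the trace gives the second.

For (3), put $\tilde\Gamma=P^{-1/2}\Gamma P^{-1/2}$, $\tilde K=P^{1/2}KP^{1/2}$ and $\tilde D=\sigma^2I+\operatorname{diag}(\Lambda_{xx})$. Then $\tilde\Gamma\tilde K$ is symmetric and $\tilde\Gamma+\tilde\Gamma^T=\eta^2\tilde D$. In an orthonormal eigenbasis of $\tilde K$, with eigenvalues $k_i$, this means
$$\tilde\Gamma_{ij}=\eta^2\tilde D_{ij}\,\frac{k_i}{k_i+k_j}.$$
Thus $\|\tilde\Gamma-\frac12\eta^2\sigma^2I\|_F\le\eta^2\|\operatorname{diag}(\Lambda_{xx})\|_F$, and (2) bounds the right side. ∎

### A.2 A Slowly Varying Kernel

Let $X$ be finite and $\epsilon=n^{-1/2}$. Write $Q_s=Q(\theta_s)$ and
$$\rho_s=F_s-\hat y,\qquad\gamma_s=-\eta r_se_{x_s},\qquad B_s=\Theta_s^{-1}\rho_s,\qquad d_s=F_s-F^{\rm lin}_s,\qquad m_s=1+|\rho_s|^2+\xi_s^2.$$
We denote by $\mathbb E_s$ the expectation given $\theta_0$ and the samples before step $s$. Note that $\max_{s\le Cn}|\xi_s|\le\log^2n$ w.h.p.

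**Lemma A.1.** Let $\mathcal K$ be a compact set of stable matrices that contains $\Theta_0$ w.h.p., and let $\rho_0=O_P(1)$. Let $T\le Cn$ be a stopping time such that $\Theta_s\in\mathcal K$ and $|\rho_s|\le\log^2n$ for $s<T$. Suppose that, uniformly in $s<T$, we have $Q_s\prec1$ and
$$\begin{aligned}\rho_{s+1}-\rho_s-\Theta_s\gamma_s&=O(\epsilon|Q_s||\gamma_s|^2)+O_\prec(\epsilon^2),\\ \Theta_{s+1}-\Theta_s&=O(\epsilon|Q_s||\gamma_s|)+O_\prec(\epsilon^2).\end{aligned}\tag{9}$$
Then the following hold for every deterministic $S\le Cn$.

1. $\max_{s\le T}|\rho_s|=O_P(\log n)$.
2. For $s<T$, $B_{s+1}-B_s=\gamma_s+\epsilon\nu_s$, where $|\nu_s|\le C|Q_s|m_s+O_\prec(\epsilon)$.
3. Uniformly in $t\le T\wedge S$, the sums over $s<t$ of
$$\rho_s\rho_s^T-\Lambda(\Theta_s),\qquad\gamma_s\gamma_s^T-\eta^2D(\Theta_s),\qquad(B_s+\gamma_s)\gamma_s^T-\Gamma(\Theta_s)$$
are $O_\prec(\sqrt S)$. Also $\sum_{s<t}m_s\le Ct+O_\prec(\sqrt S)$.
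4. Suppose that $T\ge S$ w.h.p., and put $\chi_s=\max_{j\le s}|\Theta_j-\Theta_0|$. Then $d_s\prec\epsilon+\chi_s$ for $s\le S$, and $\operatorname{Dev}(S)\le O_P(1)\chi_S+O_\prec(\epsilon)$.
5. Suppose in addition that $S\to\infty$, and fix $x\in X$ and $\chi\ge n^{-1/2+c}$. If w.h.p. $|(\Theta_s-\Theta_0)e_x|\ge\chi$ throughout a deterministic subinterval of $[0,S-1)$ of length $cS$, then $\operatorname{Dev}(S)\ge c'\chi$ w.h.p.

**Proof.** *Part 1.* Let $R_s^2=\rho_s^T\Theta_s^{-1}\rho_s$. Put $\alpha_s=1-c$ if $x_s$ is the first maximizer of $|\rho_s(x)|$, and $\alpha_s=1$ otherwise. For small $c$, (8) and (9) give, w.h.p. for all $s<T$,
$$R_{s+1}\le\alpha_sR_s+C(1+|\xi_s|).$$
Let $\bar R_s$ solve this recursion with equality for all $s$, starting from $0$. Then $R_s\le R_0+\bar R_s$ for $s\le T$. With $p_*=\min_xp_x$,
$$\mathbb E_se^{u\bar R_{s+1}}\le\mathbb Ee^{uC(1+|\xi|)}\Big[(1-p_*)e^{u\bar R_s}+p_*e^{u(1-c)\bar R_s}\Big].$$
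For small $u>0$, the right side is at most $(1-c')e^{u\bar R_s}+C'$. So $\sup_s\mathbb Ee^{u\bar R_s}\le C$, and a union bound proves the claim.

*Part 2.* Apply (9) to the identity
$$\Theta_{s+1}(B_{s+1}-B_s-\gamma_s)=(\rho_{s+1}-\rho_s-\Theta_s\gamma_s)-(\Theta_{s+1}-\Theta_s)(B_s+\gamma_s).$$

*Part 3.* We use the Poisson equation method of stochastic approximation (Benveniste et al., 1990). We have $\mathbb E_s\gamma_s=-\eta P\rho_s$ and $\mathbb E_s\gamma_s\gamma_s^T=\eta^2\operatorname{diag}(p_x(\rho_s(x)^2+\sigma^2))$. For $\rho^+=\rho_s+\Theta_s\gamma_s$, it follows that
$$\rho_s\rho_s^T-\Lambda(\Theta_s)=-\mathcal L_{\Theta_s}^{-1}\big(\mathbb E_s[\rho^+\rho^{+T}]-\rho_s\rho_s^T\big).$$
The conditional mean of each of the three summands is an affine function of $\rho_s\rho_s^T$, with coefficients smooth in $\Theta_s$. It vanishes when $\rho_s\rho_s^T$ is replaced by $\Lambda(\Theta_s)$. For the third summand this is the identity $-\Gamma^T+\eta^2D=\Gamma$. Each summand therefore equals
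$$\mathcal A(\Theta_s)\big(\rho_{s+1}\rho_{s+1}^T-\rho_s\rho_s^T\big)+N_s+O_\prec(\epsilon),$$
where $\mathcal A$ is a smooth family of linear maps, and $N_s\mathbf 1_{s<T}$ is a martingale difference with second moment at most $C\log^8n$. By summation by parts and (9), the first terms add up to $O_\prec(1+\epsilon S)$. By Doob's inequality, the second terms add up to $O_\prec(\sqrt S)$. Since $\epsilon S\le C\sqrt S$, the three bounds follow. Doob's inequality for $\sum(\xi_s^2-\sigma^2)$ then gives the bound on $\sum m_s$.

*Part 4.* By (9),
$$d_{s+1}=(I-\eta\Theta_0e_{x_s}e_{x_s}^T)d_s+(\Theta_s-\Theta_0)\gamma_s+O_\prec(\epsilon).\tag{10}$$
Define $\alpha_s'$ like $\alpha_s$, using $d_s$ in place of $\rho_s$. Put $\hat R_0=0$ and $\hat R_{s+1}=\alpha'_s\hat R_s+1+\bar R_s+|\xi_s|$. For every finite $q\ge1$, $\|\alpha_s'\hat R_s\|_{L^q}\le(1-c_q)\|\hat R_s\|_{L^q}$. So each moment of $\hat R_s$ is bounded uniformly in $s$ and $n$. By (8), (10) and induction,
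$$|d_s|\le\big(C(1+R_0)\chi_s+O_\prec(\epsilon)\big)\hat R_s.$$
Both claims follow.

*Part 5.* Since $\xi$ is not constant, there is $c_0>0$ with $\inf_b\mathbb P(|\xi-b|\ge c_0)>0$. By Azuma's inequality, w.h.p. a positive fraction of the steps in the interval have $x_s=x$ and $|r_s|\ge c_0$. At each such step, (10) gives $|d_{s+1}|+C|d_s|\ge\eta c_0\chi/2$. ∎

## B Proof of Theorems 3.1 and 3.2

### B.1 Observables

Write $\langle u,v\rangle=u\cdot v/n$. We use three types of *observables*, each given by a formula that does not depend on $n$.

- *Vector observables* form the smallest class of maps $\theta\mapsto\mathbb R^n$ that contains $a$, $W^1x$ and $\phi^{(k)}(h^l(x))$, for $x\in X$ and $k\ge0$, and is closed under the following operations: linear combinations, coordinatewise products, multiplication by $\epsilon W^l$ or its transpose ($l\ge2$), and multiplication by $\langle u,v\rangle$ with $u,v$ in the class.
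- *Scalar observables* are polynomials in the quantities $\langle u,v\rangle$.
- *Fields* take values in parameter space. The $a$-component is a vector observable. The $W^1$-component is a finite sum of terms $vx^T$, and each other $W^l$-component is a finite sum of terms $\epsilon uv^T$, where $u,v$ are vector observables.

Put $\|v\|_*=\epsilon\|v\|$ for vectors and fields, and $\|v\|_*=|v|$ for scalars. Then $\|v\|_*^2$ is a scalar observable.

By backpropagation, $V_x=\sqrt n\nabla F(x)$ is a field. The update (4) reads
$$\theta_{s+1}=\theta_s+\epsilon\sum_x\gamma_s(x)V_x(\theta_s).\tag{11}$$
The derivative of $\epsilon W^l$ along a field is a sum of operators $u\langle v,\cdot\rangle$. Hence, by the chain and product rules, $\nabla^kv[Y_1,\dots,Y_k]$ is an observable of the same type as $v$ whenever the $Y_j$ are fields. In particular, $\epsilon F(x)$ and the entries of $\Theta$, $\Theta^{\rm hid}$ and $Q$ are scalar observables.

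We use the following result.

**Master Theorem (Yang, 2020, Theorem 2.10).** Start from finitely many vectors in $\mathbb R^n$ whose coordinate tuples are i.i.d. Gaussian, and from independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries. Form $z^1,\dots,z^k$ by a fixed sequence of multiplications by these matrices or their transposes, and of polynomially bounded coordinatewise maps. Then, for polynomially bounded $f$, the average $\frac1n\sum_if(z^1_i,\dots,z^k_i)$ converges almost surely to a finite constant.

At $\theta_0$, each vector observable is a finite sum of such vectors, multiplied by products of their inner products. So every scalar observable has a deterministic limit at $\theta_0$. Taking $f(z)=z^{2q}$ with $q$ large gives
$$\|v(\theta_0)\|_\infty\prec1\quad\text{for every vector observable }v.\tag{12}$$
The reflection $a\mapsto-a$ preserves the initial law and changes the sign of $Q$. Its deterministic limit is therefore zero, so $Q_0=o_P(1)$. Also $F_0=O_P(1)$, since it is conditionally Gaussian with covariance $\Theta_0^{\rm out}$.

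### B.2 A Region Where All Observables Are Bounded

It suffices to treat $\kappa\le1/2$. For a fixed finite set $\mathcal W$ of fields, define
$$U_r=\Big\{\theta_0+\sum_{Y\in\mathcal W}c_YY(\theta_0)+e\ :\ |c_Y|\le n^{-\kappa/2},\ \|e\|\le r\Big\}.$$

**Lemma B.1.** For every observable $v$, every $k\ge0$ and all fields $Y_1,\dots,Y_k$,
$$\big\|\nabla^kv(\theta')[Y_1(\theta),\dots,Y_k(\theta)]\big\|_*\prec1\quad\text{uniformly in }\theta,\theta'\in U_{\log^3n}.$$

**Proof.** Call a family of vectors indexed by $(\theta,\theta')$ *tame* if it has the form
$$\sum_jc_jv_j(\theta_0)+e,$$
with a fixed finite list of vector observables $v_j$, and with $c_j\prec1$ and $\|e\|\prec1$ uniformly. Call it *small* if moreover $c_j\prec n^{-\kappa/2}$.

By (12), tame vectors have supremum norm $O_\prec(1)$. They are therefore closed under sums, coordinatewise products, and multiplication by inner products $\langle u,v\rangle$ of tame vectors. The product of a tame vector and a small vector is small.

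Let $l\ge2$. Since $\|\epsilon W_0^l\|_{\rm op}\le3$ w.h.p., the matrix $\epsilon W_0^l$ preserves both tameness and smallness. On $U_{\log^3n}$, the matrix $\epsilon(W^l-W_0^l)$ is a sum of operators $c_Yu(\theta_0)\langle v(\theta_0),\cdot\rangle$ and of a matrix of norm at most $\epsilon\log^3n$. It thus maps tame vectors to small ones. The same statements hold for the transposes.

The differences $a-a_0$ and $h^1-h^1_0$ are small by definition. Suppose that $h^l-h^l_0=z+e$ is small, where $z$ is the finite sum. Removing $e$ changes $\phi^{(k)}(h^l)$ by $O_\prec(1)$ in Euclidean norm, because all arguments are $O_\prec(1)$ and $\phi^{(k+1)}$ is polynomially bounded.

Now expand $\phi^{(k)}(h_0^l+z)$ in $z$ to an order $q\ge1/\kappa$. Each term of positive degree is small. The remainder has entries $O_\prec(n^{-q\kappa/2})$, hence Euclidean norm $O_\prec(1)$. So $\phi^{(k)}(h^l)-\phi^{(k)}(h_0^l)$ is small. Consequently
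$$h^{l+1}-h_0^{l+1}=\epsilon(W^{l+1}-W_0^{l+1})\phi(h^l)+\epsilon W_0^{l+1}\big(\phi(h^l)-\phi(h_0^l)\big)$$
is small as well.

By induction on $l$, all the generators are tame at both $\theta$ and $\theta'$. So is every vector built from them by the allowed operations, using the matrices at either point. The expression in the lemma is such a vector, or a scalar or field formed from such vectors. ∎

### B.3 Proof of Theorem 3.1

Let $v$ be an observable or the identity map $\theta$, and put $v_x=\nabla v[V_x]$. Let $\mathcal S(v)$ be the finite set of all derivatives of orders one to three of $v$ and of the $v_x$, in directions chosen among the $V_y$. If $v$ is a field or $\theta$, then $\mathcal S(v)$ consists of fields.

Fix an integer $m\ge1/\kappa$. Let $\mathcal W$ be the set of fields obtained from $\theta$ by one to $m$ applications of $\mathcal S$. Let $\mathcal K$ be a compact neighborhood of $\Theta_\infty$ consisting of stable matrices. Let $T$ be the first $s$ at which
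$$s=\lfloor n^{1-\kappa}\rfloor,\quad\text{or}\quad\theta_s\notin U_1,\quad\text{or}\quad\Theta_s\notin\mathcal K,\quad\text{or}\quad|\rho_s|>\log^2n.$$

*One step.* W.h.p. every step before $T$ has length at most $C\log^2n$. So the segment $[\theta_s,\theta_{s+1}]$ lies in $U_{\log^3n}$. By (11) and Lemma B.1, the Taylor expansion of order $k$ of any observable over this step has remainder $O_\prec(\epsilon^{k+1})$ in $\|\cdot\|_*$. Applying this to $\epsilon F$ with $k=2$, and to $\Theta$ with $k=1$, gives (9). Lemma B.1 also gives $Q_s\prec1$. Hence Lemma A.1 applies.

*Summation by parts.* Define $z_s=v(\theta_s)-\epsilon\sum_xB_s(x)v_x(\theta_s)$. By Lemma A.1(2), we have exactly
$$\begin{aligned}z_{s+1}-z_s={}&v(\theta_{s+1})-v(\theta_s)-\epsilon\sum_x\gamma_s(x)v_x(\theta_s)\\&-\epsilon\sum_xB_{s+1}(x)\big(v_x(\theta_{s+1})-v_x(\theta_s)\big)-\epsilon^2\sum_x\nu_s(x)v_x(\theta_s).\end{aligned}\tag{13}$$
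Expand both increments to third order. The terms of order $\epsilon$ cancel. What remains is $\epsilon^2$ times a combination of the $u(\theta_s)$, $u\in\mathcal S(v)$, with coefficients $O_\prec(1)$, plus an error $O_\prec(\epsilon^4)$.

Sum over $s<t$ and restore the boundary terms. Uniformly in $t\le T$, this gives
$$v(\theta_t)-v(\theta_0)=\sum_{u\in\mathcal S(v)}\sum_{s\le t}\pi_{t,s,u}\,u(\theta_s)+O_\prec(\epsilon^2),\qquad\sum_{s,u}|\pi_{t,s,u}|\prec\epsilon+\frac tn,\tag{14}$$
where the $\pi_{t,s,u}$ are random scalars and the error is measured in $\|\cdot\|_*$. By Lemma B.1,
$$\|v(\theta_t)-v(\theta_0)\|_*\prec\epsilon+t/n\le2n^{-\kappa}.\tag{15}$$

*Iteration.* Start from (14) with $v=\theta$. Write each $u(\theta_s)$ as $u(\theta_0)+(u(\theta_s)-u(\theta_0))$, apply (14) to the difference, and repeat. Each application gains a factor $O_\prec(n^{-\kappa})$. After $m$ applications, bound the remaining terms by Lemma B.1. We obtain
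$$\theta_t-\theta_0=\sum_{Y\in\mathcal W}c_YY(\theta_0)+e,\qquad c_Y\prec n^{-\kappa},\qquad\|e\|\prec\sqrt n\,(n^{-m\kappa}+\epsilon^2)\le2\epsilon.$$
So $\theta_T\in U_1$ w.h.p. By (15), $\Theta_T\in\mathcal K$ w.h.p. By Lemma A.1(1), $|\rho_T|\le\log^2n$ w.h.p. Therefore $T=\lfloor n^{1-\kappa}\rfloor$ w.h.p.

The theorem now follows from (15) for $v=\theta$, $V_x$ and $\Theta(x,y)$, together with Lemma A.1(4). ∎

### B.4 Proof of Theorem 3.2

Keep the terms of order $\epsilon^2$ in (13). Replace $B_{s+1}$ by $B_s+\gamma_s$, and use (15) to evaluate all observables at $\theta_0$. Uniformly in $s<S$,
$$n(z_{s+1}-z_s)=\sum_{x,y}\Big[\tfrac12\gamma_s(x)\gamma_s(y)\nabla^2v[V_x,V_y]-(B_s+\gamma_s)(x)\gamma_s(y)\nabla v_x[V_y]\Big]-\sum_x\nu_s(x)v_x+O_\prec(n^{-\kappa}).$$
The observables on the right are $O_P(1)$ in $\|\cdot\|_*$. By (15) and $Q_0=o_P(1)$, we have $\max_s|Q_s|=o_P(1)$. Lemma A.1(2) and (3) then give $\sum_{s<S}|\nu_s|=o_P(S)$.

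By Lemma A.1(3), in sums over $s<t\le S$ the two quadratic coefficients may be replaced by $\frac12(\Gamma+\Gamma^T)$ and $\Gamma$, evaluated at $\Theta_\infty$. The cost is $o_P(S)$. Since
$$\nabla v_x[V_y]=\nabla^2v[V_x,V_y]+\nabla v\big[\nabla V_x[V_y]\big],$$
the terms containing the symmetric form $\nabla^2v$ cancel. The boundary terms are $O_\prec(\epsilon)=o_P(S/n)$. With the field $Y_*=\sum_{x,y}\Gamma_{xy}\nabla V_x[V_y]$, we conclude that
$$v(\theta_t)-v(\theta_0)=-\frac tn\nabla v[Y_*](\theta_0)+o_P(S/n).$$
As $Y_*(\theta_0)=n\mathfrak b$, this proves both expansions. The quantities $n\|\mathfrak b\|^2$ and $n\nabla\Theta[\mathfrak b]$ are scalar observables at $\theta_0$, so they converge.

For nondegeneracy, differentiate the identity $a\cdot\nabla_aF(x)=F(x)$ along $\nabla F(y)$. This gives
$$(a,0)\cdot\nabla^2F(x)\nabla F(y)=\Theta^{\rm hid}(x,y).\tag{16}$$
By (2), (16) and Cauchy–Schwarz, $\lim\sqrt n\|\mathfrak b\|\ge\frac12\eta^2\sigma^2\mu>0$.

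The matrix $M$ is rational in $\eta$. By (3), as $\eta\to0$,
$$\operatorname{tr}(PM)=\eta^2\sigma^2\lim_{n\to\infty}n\Big\|\sum_xp_x\nabla^2F(x)\nabla F(x)\Big\|^2+O(\eta^3).$$
By (16), this limit is at least $\mu^2$. So $M$ vanishes for only finitely many $\eta$.

The upper bound on $\operatorname{Dev}(S)$ follows from Lemma A.1(4). The lower bound follows from Lemma A.1(5) on $[S/2,S-1)$, with $x$ chosen so that $Me_x\ne0$. ∎

## C Proof of Theorem 3.3

We condition on the initialization. Up to an event of arbitrarily small probability, we may assume that $\|F_0\|_{L^2}\le R$ and $\sup_x\Theta_0(x,x)\le\bar K<2/\eta$. Constants may depend on $R$.

### C.1 The Balance in the Linear Model

Let $J_x=\nabla F(\theta_0;x)$, and define $J$, with values in $L^2(\mathcal P)$, by $(Ju)(x)=J_x\cdot u$. Put $\tilde r_s=F^{\rm lin}_s(x_s)-y_s$. Then $F_s^{\rm lin}=F_0+Ju_s$, where $u_0=0$ and $u_{s+1}=u_s-\eta\tilde r_sJ_{x_s}$. We have
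$$\|u_{s+1}\|^2-\|u_s\|^2=-2\eta\tilde r_s(F_s^{\rm lin}-F_0)(x_s)+\eta^2\tilde r_s^2\Theta_0(x_s,x_s).\tag{17}$$
Since $\eta\bar K<2$, the right side is at most $-c\tilde r_s^2+C(y_s-F_0(x_s))^2$. Hence, for every $t$,
$$\mathbb E\|u_t\|^2+\sum_{s<t}\mathbb E\tilde r_s^2\le Ct.\tag{18}$$
Now $\mathbb E\tilde r_s^2=\sigma^2+\mathbb E\|F_s^{\rm lin}-\hat y\|^2$. So there is $t\in[S-\sqrt S,S)$, depending only on the initialization, with $\mathbb E\|Ju_t\|^2\le C\sqrt S$. Fix this $t$. We claim that
$$Z:=\sum_{s<t}\Big(-2\eta\tilde r_sF_s^{\rm lin}(x_s)+\eta^2\tilde r_s^2\Theta_0(x_s,x_s)\Big)=o_P(S).\tag{19}$$
By (17), $Z=\|u_t\|^2-2\eta\sum_{s<t}\tilde r_sF_0(x_s)$. We bound the two terms separately.

For $\lambda>0$, put $G=\lambda(J^*J+\lambda)^{-1}$ and $\tilde G=\lambda(JJ^*+\lambda)^{-1}$, so that $JG=\tilde GJ$. Let $f=\hat y-F_0$ and, with brackets denoting the $L^2(\mathcal P)$ product,
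$$\beta=\sup_xJ_x\cdot GJ_x+\langle F_0,\tilde GF_0\rangle+\langle f,\tilde Gf\rangle.$$

*The quantity $\beta$ tends to zero in probability as $n\to\infty$ and then $\lambda\to0$.* Indeed,
$$J_x\cdot GJ_x=\Theta_0(x,x)-\big\langle\Theta_0(\cdot,x),(JJ^*+\lambda)^{-1}\Theta_0(\cdot,x)\big\rangle,$$
and $JJ^*$ is the integral operator of $\Theta_0$. For fixed $\lambda$, we may thus replace $\Theta_0$ by $\Theta_\infty$ in all three terms, at a cost $o_P(1)$. By Mercer's theorem the first term becomes $\sup_x\sum_i\frac{\lambda k_i}{\lambda+k_i}\varphi_i(x)^2$, where $(k_i,\varphi_i)$ are the eigenpairs. This tends to zero by Dini's theorem. By injectivity, the limiting operator $\tilde G$ tends strongly to zero, hence uniformly on compact sets. Tightness of $F_0$ then handles the other two terms.

*The first term of $Z$.* The expected increment of $u_s\cdot Gu_s$ is
$$-2\eta\,\mathbb E\langle Ju_s-f,\tilde GJu_s\rangle+\eta^2\mathbb E[\tilde r_s^2J_{x_s}\cdot GJ_{x_s}]\le\tfrac\eta2\beta+\eta^2\beta\,\mathbb E\tilde r_s^2.$$
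Since $I-G\preceq J^*J/\lambda$, we obtain $\mathbb E\|u_t\|^2\le C\beta S+C\sqrt S/\lambda$.

*The second term of $Z$.* Write $F_0=Jv+\tilde GF_0$, with $v=J^*(JJ^*+\lambda)^{-1}F_0$. Then $\|v\|\le R/\sqrt\lambda$ and $\|\tilde GF_0\|^2\le\beta$. We have
$$\eta\sum_{s<t}\tilde r_sF_0(x_s)=-v\cdot u_t+\eta\sum_{s<t}\tilde r_s(\tilde GF_0)(x_s).$$
By (18) and Cauchy–Schwarz, its expected absolute value is at most $C\sqrt{S/\lambda}+C\sqrt\beta\,S$. Letting $n\to\infty$ and then $\lambda\to0$ proves (19).

### C.2 The Norm of the Readout

Let $\delta\le1$. The difference $d_s=F_s-F_s^{\rm lin}$ is determined before $x_s$ is drawn. Stop just before the partial sums of $\|d_s\|_{L^2}^2$ exceed $\delta^2S$. The stopped sum of $d_s(x_s)^2$ then has mean at most $\delta^2S$. By Markov's inequality, outside an event of probability at most $\delta$, the event $E_\delta$ implies
$$\sum_{s<S}d_s(x_s)^2\le\delta S.$$

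Sum (6) over $s<t$, and use the bound on $\Theta_s^{\rm out}$ from $E_\delta$. Then replace $r_s$ and $F_s(x_s)$ by their linearized values, each of which differs from the original by $d_s(x_s)$. By Cauchy–Schwarz and (18),
$$0\le\|a_t\|^2\le\|a_0\|^2+Z-\eta^2\sum_{s<t}\tilde r_s^2\,\Theta_0^{\rm hid}(x_s,x_s)+\sqrt\delta\,O_P(S),$$
where the $O_P(S)$ term does not depend on $\delta$.

Finally, $\tilde r_s^2\ge\xi_s^2-2\xi_s(F_s^{\rm lin}-\hat y)(x_s)$. After weighting by $\Theta_0^{\rm hid}(x_s,x_s)$, the first terms add up to $S(\sigma^2\mu+o_P(1))$. The second terms form a martingale of variance $O(S)$. Dividing by $n$ gives
$$\tau\eta^2\sigma^2\mu-1\le o_P(1)+\sqrt\delta\,O_P(1).$$
The left side is a positive constant. The probability of this inequality therefore tends to zero as $n\to\infty$ and then $\delta\to0$. ∎

## D Proof of Theorem 4.1 and Corollary 4.2

### D.1 The Limiting Flow

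Write (7) as $\dot\omega=-b(K,\omega)$. By (2), its components are
$$\dot a=-\tfrac12\eta^2a\sum_xD_{xx}|\nabla\psi_x|^2,\qquad\dot w=-\sum_{x,y}\Gamma_{xy}\big(\psi_y\nabla\psi_x+a^2\nabla^2\psi_x\nabla\psi_y\big).\tag{20}$$
In particular, $|a|$ does not increase. Put $A=1+|a(0)|$. Suppose that $K$ ranges over a compact convex set of stable matrices and that $|a|\le CA$. Then $b$ is bounded by $CA^2$, and is Lipschitz in $(K,\omega)$ with constant $CA^2$.

Consider two continuous paths $K,\hat K$ that agree up to time $\tau'$. On $[\tau',\tau'+h]$, the trajectories they drive differ by at most $ChA^2e^{CA^2h}\sup|K-\hat K|$. The kernels of those trajectories differ by at most
$$Ch\,\mathbb E\big[A^4e^{CA^2h}\big]\sup|K-\hat K|.$$
For small $h$, the Gaussian expectation is bounded and this map is a contraction. So there is a unique maximal solution with $K(\tau)$ stable.

Suppose that its lifetime $\tau_*$ is finite. Since $\mathbb Ea^2\le1$, we have $K_{xx}\le\|\psi_x\|_\infty^2+\|\nabla\psi_x\|_\infty^2<2/\eta$. By (3), $\Gamma$ stays bounded. The flow therefore extends to $\tau_*$, continuously in the initial point, and $K$ extends by dominated convergence.

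For $a(0)=0$, the map $w(0)\mapsto w(\tau_*)$ is continuous and lies at bounded distance from the identity. By Brouwer's theorem it is onto. By continuity, the law of $w(\tau_*)$ has full support. Linear independence then shows that $(\mathbb E\psi_x\psi_y)_{xy}$ is positive definite, and $K(\tau_*)$ dominates this matrix. So $K(\tau_*)$ is stable and the solution continues, a contradiction.

### D.2 Convergence

Let $\mathcal K$ be a compact convex set of stable matrices whose interior contains $K([0,\bar\tau+1])$. Let $T$ be the first $s$ at which
$$s\ge\bar\tau n,\quad\text{or}\quad\Theta_s\notin\mathcal K,\quad\text{or}\quad|Q_s|>1,\quad\text{or}\quad|\rho_s|>\log^2n,\quad\text{or}\quad\max_i|a_s^i|>\log n.$$
Each neuron obeys $\omega_{s+1}=\omega_s+\epsilon\sum_x\gamma_s(x)\nabla g_x(\omega_s)$, so it moves by $O_\prec(\epsilon)$ per step before $T$. The quantities $\Theta$ and $Q$ are the averages over the neurons of $\nabla g_x\cdot\nabla g_y$ and $\nabla^2g_x[\nabla g_y,\nabla g_z]$. Taylor expansion gives (9), so Lemma A.1 applies.

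*Averaging.* For one neuron, put $z_s=\omega_s-\epsilon\sum_xB_s(x)\nabla g_x(\omega_s)$. As in (13), and because $z_s-\omega_s\prec\epsilon$,
$$n(z_{s+1}-z_s)=-\sum_{x,y}(B_s+\gamma_s)(x)\gamma_s(y)\,(\nabla^2g_x\nabla g_y)(z_s)-\sum_x\nu_s(x)\nabla g_x(\omega_s)+O_\prec(\epsilon).$$
Thus $(\nabla^2g_x\nabla g_y)(z_s)$ has total variation $O_\prec(1)$ up to $T$. Summation by parts and Lemma A.1(3) give, uniformly in the neuron and in $t\le T$,
$$\omega_t=\omega_0-\frac1n\sum_{s<t}\Big[b(\Theta_s,\omega_s)+\sum_x\nu_s(x)\nabla g_x(\omega_s)\Big]+O_\prec(\epsilon).\tag{21}$$
W.h.p. $\sum_{s<T}m_s\le Cn$, and hence $\sum_{s<T}|\nu_s|\le Cn$. The $a$-component of (21) and Gronwall's inequality now yield $|a^i_t|\le CA_i$, where $A_i=1+|a_0^i|$.

*Coupling.* We compare each neuron with the solution of (7) that has the same starting point, as in Mei et al. (2018). Let $E_t^i$ be their distance at step $t$ and time $t/n$. Put $H_t=|\Theta_t-K(t/n)|+|Q_t|$. The limiting trajectory satisfies its discretized integral equation up to $O(A_i^4/n)$. So (21) gives, w.h.p. for all $i$ and $t\le T$,
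$$E_t^i\le n^{-1/3}+\frac{CA_i^2}n\sum_{s<t}\big(E_s^i+m_sH_s\big).\tag{22}$$

The limiting trajectories are i.i.d. and have speed at most $CA_i^2$, so the law of large numbers for their kernel and their $Q$ holds uniformly in time. The mean of $Q$ vanishes, because (20) commutes with $a\mapsto-a$. The integrands of $\Theta$ and $Q$ are bounded and Lipschitz with constant $CA_i^3$. Therefore
$$H_t\le o_P(1)+\frac Cn\sum_iA_i^3\min(1,E_t^i).\tag{23}$$

Choose $h>0$ so that $\mathbb E[A^5e^{CA^2h}]<\infty$, with $C$ as in (22). Suppose that $H_s=o_P(1)$ uniformly for $s\le t'\wedge T$, which is true for $t'=0$. For $t'\le t\le(t'+hn)\wedge T$, Gronwall's inequality in (22) gives
$$E^i_t\le A_i^2e^{CA_i^2(\bar\tau+1)}o_P(1)+\frac{CA_i^2e^{CA_i^2h}}n\sum_{t'\le s<t}m_sH_s,$$
where the $o_P(1)$ does not depend on $i$.

Insert this in (23). The first term contributes $o_P(1)$, as one sees by separating the neurons with $A_i>R$ and letting $R\to\infty$. By the choice of $h$, w.h.p.
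$$H_t\le o_P(1)+\frac Cn\sum_{t'\le s<t}m_sH_s.$$
Another application of Gronwall's inequality gives $H_t=o_P(1)$ on this interval. After finitely many intervals, $\max_{t\le T}H_t=o_P(1)$.

Together with Lemma A.1(1) and $\max_iA_i=O_P(\sqrt{\log n})$, this shows that $T\ge\bar\tau n$ w.h.p. It also proves part 1. Part 2 follows from Lemma A.1(3), applied to the network and to the linear model. Part 3 follows from part 1 and Lemma A.1(4) and (5).

For the last assertion, let $\Phi(\omega)=\sum_xp_x|\nabla g_x(\omega)|^2$, so that $\operatorname{tr}(PK)=\mathbb E\Phi$. By (3), uniformly for small $\eta$,
$$b=\tfrac14\eta^2\sigma^2\big(\nabla\Phi+O(\eta A^2)\big).\tag{24}$$
Thus the rational function $\operatorname{tr}(PK'(0))$ equals $-\frac14\eta^2\sigma^2\mathbb E|\nabla\Phi|^2+O(\eta^3)$. If some $\psi_x$ is nonconstant, then $\partial_a\Phi\not\equiv0$, so this function has finitely many zeros. ∎

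### D.3 Proof of Corollary 4.2

The functions $\tanh(w\cdot x)$ are linearly independent. To see this, fix $x$. For each $y\ne x$, differentiate a vanishing linear combination in a direction orthogonal to $y$ but not to $x$. Only the term of $x$ survives, so its coefficient is zero. Theorem 4.1 therefore applies for $\eta\le1/2$.

Write $\phi=\tanh$ and $h_x=w\cdot x$, so that $\Phi=\sum_xp_x(\phi(h_x)^2+a^2\phi'(h_x)^2)$. We first show that $\Phi\to0$ along every trajectory of $\dot\omega=-\nabla\Phi$. Since $\phi''=-2\phi\phi'$,
$$\frac{d(a^2)}{du}=-4a^2\sum_xp_x\phi'(h_x)^2,\qquad\frac{d|w|^2}{du}=-4\sum_xp_xh_x\phi(h_x)\phi'(h_x)\big(1-2a^2\phi'(h_x)\big).$$
A term can increase $|w|^2$ only if $2a(0)^2\phi'(h_x)>1$, and this bounds $|h_x|$ in terms of $a(0)$. Hence $|w|^2+C_{a(0)}a^2$ does not increase, and the trajectory is bounded. Its limit points are critical points of $\Phi$. At such a point, the first equation forces $a=0$, and the second then forces every $h_x=0$. So $\Phi\to0$, and $\mathbb E\Phi\to0$ by dominated convergence.

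Choose $u_0$ so that the average of $\mathbb E\Phi$ over $[0,u_0]$ is less than $\delta/4$ times its initial value. Use the time $u=\eta^2\sigma^2\tau/4$ in (7). By (24) and Gronwall's inequality, each trajectory converges to the gradient flow, uniformly on $[0,u_0]$, as $\eta\to0$. By dominated convergence, for small $\eta$ the average of $\operatorname{tr}(PK)$ is less than $\frac\delta3\operatorname{tr}(PK(0))$.

Since $\eta K_{xx}\le1$, equation (2) gives
$$\tfrac12\eta\sigma^2\operatorname{tr}(PK)\le\mathcal E(K)\le\eta\sigma^2\operatorname{tr}(PK).$$
Part 2 of Theorem 4.1 completes the proof, with $t=4u_0$. ∎

## E Limitations

1. For deep networks, we determine the lifetime only up to a factor $n^{o(1)}$. The limit on the time scale $n$ is proved only for the models of Section 4.
2. Theorems 3.1, 3.2 and 4.1 require smooth activations and a fixed finite set of inputs. Only Theorem 3.3 covers ReLU and continuous distributions. It shows that the predictions or the gradients change, without deciding which.
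3. The noise is drawn afresh at every step. This covers streaming data and injected label noise. It does not cover repeated passes over fixed corrupted labels, which the network can interpolate.
4. Corollary 4.2 compares the network with its linearization at the same learning rate. It is not a separation from kernel methods with a tuned learning-rate schedule.
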